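# The Limits of Rotational Equilibrium: Weight Decay Need Not Balance AdamW on a Normalized Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of rotational equilibrium predicts that AdamW turns every scale-invariant neuron by the same average angle, of order $\sqrt{\eta\lambda}$ for learning rate $\eta$ and weight decay $\lambda$. We show that this prediction cannot be extended from random walks to scale-invariant losses, however strongly the gradient noise dominates. We study batch-normalized linear regression with fresh Gaussian label noise. The optimizer is AdamW with constant hyperparameters, any $\beta_1^2<\beta_2<1$, no stabilizer and no bias correction. For every target with at least three nonzero weights, we determine how the long-run average rotation scales as $\eta\lambda\to0$. The answer depends on an explicit *effective dimension* $d$ of the data. For $d>1$ the square-root law holds, with a data-dependent constant that we compute. For $0\le d\le1$ the rotation is $(\eta\lambda)^{d/2+o(1)}$. For $d<0$ it stays bounded away from zero, even without weight decay. We then construct a single input covariance, with as few as three inputs, on which different targets realize every positive constant, every exponent between $0$ and $1/2$, and non-vanishing rotation.

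## 1 Introduction

When normalization makes a weight vector scale-invariant, weight decay acts by setting the speed at which the vector turns (van Laarhoven, 2017; Wan et al., 2021). Kosson, Messmer and Jaggi (2024) studied this speed for individual neurons. They modeled training as a random walk and predicted that under AdamW the **expected angular update** $\eta_r$ of a weight vector $\omega_t\in\mathbb R^C$ settles at

$$\widehat{\eta_r}=\sqrt{2\eta\lambda\,\frac{1-\beta_1}{1+\beta_1}}.\tag{1}$$

This value involves only hyperparameters, so all neurons should share it. They call this **balanced rotation**, observe it in several networks, and propose it as the main advantage of AdamW over Adam with $\ell_2$-regularization.

Their derivation is deliberately informal. Later work proves versions of (1) for idealized updates driven by independent or uncorrelated inputs (Wen et al., 2026; Graldi et al., 2026). We ask whether (1) can become a theorem about AdamW on an actual loss, perhaps up to a constant factor, once the noise is large enough.

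It cannot. Our losses are exactly scale-invariant and have a unique, nondegenerate minimizing direction. The gradient noise is conditionally Gaussian and may exceed the signal by any factor in every coordinate. Even so, both the constant and the exponent in (1) depend on the data. Appendix A discusses earlier work. Our contributions are:

- An equilibrium law for AdamW on batch-normalized linear regression with label noise, as $\eta\lambda\to0$. It holds from every nonzero initialization and for every target with at least three nonzero weights (Theorem 1).
- A closed form for this law as $\beta_2\to1$, which identifies inputs where (1) is accurate and inputs where it fails (Proposition 2).
- A single linear layer in which every positive multiple of (1), every exponent in $(0,1/2)$, and non-vanishing rotation all occur (Theorem 3).

## 2 Preliminaries

**Normalized Regression:** Fix a centered design $X\in\mathbb R^{n\times C}$ with $C\ge3$ and covariance $A=X^\top X/n\succ0$. A batch-normalized linear neuron outputs $X\hat\omega$, where $\hat\omega=\omega/\|\omega\|_A$ and $\|\omega\|_A^2=\omega^\top A\omega$. At each step the labels are $X\theta$ plus fresh $\mathcal N(0,n\varsigma^2I)$ noise, with $\varsigma>0$. We assume throughout that $\|\theta\|_A=1$ and that **$\theta$ has at least three nonzero coordinates**.

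For the halved mean squared error, the excess risk is $L(\omega)=1-\theta^\top A\hat\omega$. The gradient at step $t$ is $g_t=g(\omega_{t-1},z_t)$, where the $z_t$ are independent standard Gaussian vectors and

$$g(\omega,z)=-\frac{\Sigma(\omega)(\theta+\varsigma A^{-1/2}z)}{\|\omega\|_A},\qquad \Sigma(\omega)=A-A\hat\omega\hat\omega^\top A.\tag{2}$$

The kernel of $\Sigma(\omega)$ is $\mathbb R\omega$, so $g\perp\omega$. By Cauchy–Schwarz, each coordinate of $g$ has a mean of magnitude at most $1/\varsigma$ times its standard deviation. Large $\varsigma$ therefore gives the noise-dominated regime.

**AdamW:** Like Kosson et al., we omit the stabilizer and the bias correction from AdamW (Loshchilov & Hutter, 2019). Starting from $m_0=v_0=0$ and $\omega_0\ne0$,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$u_t=m_t/\sqrt{v_t},\qquad \omega_t=(1-\eta\lambda)\omega_{t-1}-\eta u_t,$$

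with $0/0=0$. We assume $0<\beta_2<1$ and $0\le\chi:=\beta_1/\sqrt{\beta_2}<1$. This covers $(0.9,0.999)$ and $(0.9,0.95)$.

Rescaling all gradients leaves $u_t$ unchanged. We can therefore work with $w_t=\omega_t/\eta$ and evaluate gradients at $w_t$. The dynamics then depend on $\eta$ and $\lambda$ only through $\delta=\eta\lambda$.

**The Equilibrium Rotation:** We write $\eta_r$ for any limit point of

$$\frac1T\sum_{t=1}^T\mathbb E\,\angle(\omega_{t-1},\omega_t)\qquad(T\to\infty).$$

All results are uniform over the initialization and the choice of limit point. We do not assume that a stationary state exists. The constants $K,c>0$ may change between lines and never depend on $\delta$ or $\omega_0$.

## 3 Analysis

### 3.1 Geometric Model for Equilibrium

We first give an informal picture, which the proofs do not rely on. At a large norm, the weights stay close to the ray of minimizers through $\theta$. Their position $R=\|w\|_A$ along the ray then behaves like the diffusion

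$$\mathrm dR=\Big(\frac{\Lambda}{2R}-\delta R\Big)\mathrm dt+\sqrt\nu\,\mathrm dB_t.$$

This is the radial part of an Ornstein–Uhlenbeck process in dimension $d=1+\Lambda/\nu$. A random walk with independent coordinates has $d=C$. On an actual loss, the noise level of each coordinate changes as the weights fluctuate around the ray. Adam divides by these levels, which turns the fluctuations into an additional radial drift. This drift can point inward, so $d$ can even be negative.

We now define $\Lambda$ and $\nu$ exactly. Let $a=A\theta$ and $\Sigma=\Sigma(\theta)=A-aa^\top$. Factor $\Sigma=SS^\top$, where the rows of $S\in\mathbb R^{C\times(C-1)}$ are $s_ke_k^\top$, with $s_k>0$ and unit vectors $e_k$. Set

$$\rho_{jk}=\langle e_j,e_k\rangle,\qquad q_k=\theta_ka_k,\qquad Z=\sum_ks_k\theta_k^2,\qquad l_k=\frac{s_k\theta_k}Z.$$

Thus $\rho$ is the correlation matrix of the gradient noise at $\theta$, its kernel is $\mathbb Rl$, and $\sum_kq_k=1$.

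Feed Adam an i.i.d. sequence $\zeta_t\sim\mathcal N(0,\rho)$, $t\in\mathbb Z$. Let $\bar m_t,\bar v_t$ be its moments, and call $\bar u_t=\bar m_t/\sqrt{\bar v_t}$ the **reference update**. With $\alpha_{i,k}=\beta_2^i\bar v_{0,k}/\bar v_{i,k}\in(0,1]$, define

$$N=\sum_{i\in\mathbb Z}\mathbb E[\bar u_0\bar u_i^\top],\qquad \Psi_{kj}=\sum_{i\ge1}\chi^i\,\mathbb E\big[\bar u_{0,k}\bar u_{0,j}\,\alpha_{i,k}^{1/2}(1-\alpha_{i,k})\big].$$

Let $H=\sum_ks_ke_ke_k^\top\succ0$ and $Q=(I-\sum_kq_ke_ke_k^\top)/Z$. Let $P$ solve $HP+PH=2S^\top NS$. Then

$$\Lambda=\operatorname{tr}(PQ)+2l^\top\Psi a+\frac2Z\sum_{j,k}q_ks_j\rho_{jk}\Psi_{kj},\qquad \nu=l^\top Nl.\tag{3}$$

The **effective dimension** is $d=1+\Lambda/\nu$. Finally, let $\Omega=\mathbb E\|\Pi\bar u_0\|/\|\theta\|$, where $\Pi$ is the orthogonal projection onto $\theta^\perp$. Lemma 4 shows that $\nu,\Omega>0$. None of these quantities depends on $\varsigma$.

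### 3.2 AdamW Equilibrium

**Theorem 1.** *In the setting of §2, the following hold as $\eta\lambda\downarrow0$.*

*(a) If $d>1$, then*

$$\eta_r=(1+o(1))\;\Omega\,\frac{\Gamma\big(\frac{d-1}2\big)}{\Gamma\big(\frac d2\big)}\sqrt{\frac{\eta\lambda}\nu}.\tag{4}$$

*The time-averaged law of $\lambda\|\omega_t\|_A^2/(\eta\nu)$ converges to the Gamma law with shape $d/2$ and unit scale.*

*(b) If $0\le d\le1$, then $\eta_r=(\eta\lambda)^{d/2+o(1)}$.*

*(c) If $d<0$, there are $c,\delta_0>0$ such that $\eta_r\ge c$ whenever $0\le\eta\lambda\le\delta_0$.*

The proof occupies Appendices B–E. Table 1 summarizes the result.

**Table 1:** Equilibrium rotation of AdamW as $\eta\lambda\to0$.

| | Random walk | $d>1$ | $0\le d\le1$ | $d<0$ |
|---|---|---|---|---|
| Rotation | $\widehat{\eta_r}$ | Data-dependent multiple of $\widehat{\eta_r}$ | $(\eta\lambda)^{d/2+o(1)}$ | $\Theta(1)$ |

### 3.3 A Closed Form for Long Second-Moment Memory

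**Proposition 2.** *Fix $A,\theta,\beta_1$ and let $\beta_2\uparrow1$. Then $\nu\to0$ and*

$$\Lambda\to\Lambda_\infty=\frac1Z\sum_{j,k}s_jq_k(1-\rho_{jk}^2).$$

*If $\Lambda_\infty<0$, case (c) holds for all $\beta_2$ close enough to $1$. If $\Lambda_\infty>0$, case (a) holds for all such $\beta_2$, and*

$$\lim_{\beta_2\uparrow1}\ \lim_{\eta\lambda\downarrow0}\frac{\eta_r}{\widehat{\eta_r}}=\frac{\mathbb E\|\Pi\zeta_0\|}{\|\theta\|\sqrt{\Lambda_\infty}}.$$

The proof is in Appendix B. For $A=I$ and equal weights $\theta_k=C^{-1/2}$, we have $\Lambda_\infty=C(C-2)/(C-1)$. The ratio is then $\mathbb E\|z\|/\sqrt{C-2}$ for a standard Gaussian $z\in\mathbb R^{C-1}$. It tends to $1$ as $C\to\infty$, which recovers (1).

In contrast, $\Lambda_\infty<0$ requires some $q_k<0$. Such an input has a regression weight whose sign is opposite to its correlation with the label.

## 4 A Layer with Imbalanced Rotation

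The neurons of a linear output layer share the covariance $A$ and fit different targets. AdamW acts coordinatewise, so Theorem 1 applies to each neuron separately.

**Theorem 3.** *Fix $C\ge3$ and $\beta_1,\beta_2$ as in §2. There is a covariance $A$ such that the targets $\theta\propto(1,x,x,0,\dots,0)$, $0<x\le1$, include all of the following, at every noise level $\varsigma>0$.*

*(a) For each $c_*\in(0,\infty)$, a target with $\eta_r/\widehat{\eta_r}\to c_*$ as $\eta\lambda\downarrow0$.*

*(b) For each $\gamma\in(0,1/2)$, a target with $\eta_r=(\eta\lambda)^{\gamma+o(1)}$.*

*(c) A target with $\eta_r\ge c>0$ for all sufficiently small $\eta\lambda\ge0$.*

*Moreover, for every $A\succ0$, including $A=I$, statement (a) holds for all sufficiently small $c_*$.*

The proof is in Appendix F. It starts from the three-input problem

$$S=\begin{pmatrix}1&-\epsilon\\-1&-\epsilon\\0&2\epsilon\end{pmatrix},\qquad a=\begin{pmatrix}\tau\\\tau\\1-2\tau\end{pmatrix},\qquad A=SS^\top+aa^\top,\qquad\theta=\begin{pmatrix}1\\1\\1\end{pmatrix}.\tag{5}$$

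For a concrete instance, take $\epsilon=1/4$ and $\tau=1$, so that

$$A=\frac1{16}\begin{pmatrix}33&1&-18\\1&33&-18\\-18&-18&20\end{pmatrix}.$$

With $s_1=\sqrt{17}/4$ we get $Z\Lambda_\infty=\frac1{2s_1^3}+\frac1{s_1^2}-\frac2{s_1}<0$. This problem falls in case (c) for every $\beta_1$, once $\beta_2$ is close enough to $1$.

## 5 Discussion

**AdamW vs SGD:** For plain SGD on a scale-invariant loss, orthogonality gives $\cos\angle(\omega_{t-1},\omega_t)=(1-\delta)\|\omega_{t-1}\|/\|\omega_t\|$. Take logarithms, sum over $t$, and use $-\log\cos y\ge y^2/2$. Whenever $\log\|\omega_T\|=o(T)$, the long-run average angle is at most $\sqrt{-2\log(1-\delta)}$. Theorem 3(c) shows that AdamW has no such bound that vanishes with $\delta$, even if the bound may depend on the problem.

**Lowering the Learning Rate:** We have $\angle(\omega,\theta)\le K\sqrt{L(\omega)}$. By the triangle inequality, the time-averaged excess risk is at least a constant times $\eta_r^2$. In case (c), shrinking a constant learning rate therefore does not drive the long-run excess risk to zero.

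**Controlling the Rotation:** For a single $A$, the ratio between the speeds of two neurons can grow as $(\eta\lambda)^{-1/2}$. Normalization and decoupled weight decay thus do not guarantee balance. This gives a worst-case reason to set the rotation explicitly, as the Rotational Variants of Kosson et al. do.

**Limitations:** The results are asymptotic, and we do not quantify $c$, $\delta_0$ or the length of the transient phase. They do not cover minibatch sampling, a positive stabilizer or deep networks. The covariance in Theorem 3 depends on $C,\beta_1,\beta_2$ and may be ill-conditioned. We ran no experiments, and our results do not contradict the balance measured in trained networks.

## 6 Conclusion

For AdamW, the random-walk formula does not follow from scale-invariance and dominant noise. Already for normalized linear regression, a data-dependent effective dimension determines how rotation scales with weight decay. A general guarantee of balanced rotation must therefore restrict the data.

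## A Expanded Related Work

**Equilibrium:** Equilibrium under SGD was studied by van Laarhoven (2017), Chiley et al. (2019), Z. Li et al. (2020) and Wan et al. (2021). For AdamW, Wen et al. (2026, Theorem 4.6) derive a refinement of (1). They assume i.i.d. isotropic Gaussian gradients and replace Adam's denominator by a constant. Graldi et al. (2026) express the stationary norm through the autocorrelation of the updates, which they evaluate for linear filters of uncorrelated inputs. Here the gradients come from a loss and the denominator responds to them.

**Radial Updates:** Roburin et al. (2020) observe that Adam's update can leave the tangent space. Y. Zhang et al. (2026) estimate how a given alignment between weights and updates changes the equilibrium. We compute the radial effect from the data.

**Motion Along Minimizers:** Katzenberger (1991) and Z. Li et al. (2022) describe noise-driven motion along a manifold of attracting points. X. Li et al. (2025) extend this approach to Adam without weight decay, on a compact manifold and over $O(\eta^{-2})$ steps. See also K. Zhang et al. (2026). Our corrected norm in Lemma 5 follows the projection idea of this line of work. Cases (b) and (c) need a global argument, because they are governed by repeated returns to $\|\omega\|=O(\eta)$, where small-step expansions fail.

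**Proof Techniques:** We use martingale approximation (Gordin, 1969), perturbed test functions (Kushner, 1984), and power Lyapunov functions for walks with drift of order $1/R$ (Lamperti, 1960). The sign of $\langle w_t,m_t\rangle$ in Lemma 8 is the mechanism of norm growth identified by Heo et al. (2021).

## B The Reference Update

For a scalar history $y=(y_s)_{s\le t}$, let

$$\|y\|_*^2=(1-\beta_2)\sum_s\beta_2^{t-s}y_s^2,\qquad \Phi(y)=\frac{(1-\beta_1)\sum_s\beta_1^{t-s}y_s}{\|y\|_*}.$$

Each coordinate of Adam's update is $\Phi$ applied to its gradient history. Since $\chi<1$, the numerator is a bounded linear functional for the Hilbert norm $\|\cdot\|_*$. The standard bounds for $y\mapsto y/\|y\|_*$ then give $|\Phi|\le K$, $\|D\Phi(y)\|\le K/\|y\|_*$, and

$$\begin{aligned}|\Phi(y')-\Phi(y)|&\le K\|y'-y\|_*/\|y\|_*,\\ |\Phi(y')-\Phi(y)-D\Phi(y)(y'-y)|&\le K\|y'-y\|_*^2/\|y\|_*^2,\\ \|D\Phi(y')-D\Phi(y)\|&\le K\|y'-y\|_*/(\|y\|_*\|y'\|_*).\end{aligned}\tag{6}$$

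If the $y_s$ are i.i.d. $\mathcal N(\mu,1)$, all moments of $1/\|y\|_*$ are bounded uniformly in $\mu$. Hence $f(\mu)=\mathbb E\Phi(y)$ is smooth and odd. Put $\kappa=f'(0)$.

**Lemma 4.**

*(i) We have $\kappa>0$, and $\mu f(\mu)\ge c\mu^2$ on bounded intervals.*

*(ii) We have $N_{kj}=\phi(\rho_{kj})$ and $\Psi_{kj}=\psi(\rho_{kj})$ for continuous odd functions $\phi,\psi$ that depend only on $\beta_1,\beta_2$. Also $y\psi(y)\ge0$ and $\phi(1)>2\psi(1)$.*

*(iii) We have $N\succeq\kappa^2\rho$, $\nu>0$ and $\Omega>0$.*

*Proof.* (i) Condition on all $|y_s|$. This replaces $y_s$ in the numerator by $|y_s|\tanh(\mu|y_s|)$. So $f(\mu)>0$ for $\mu>0$, and $\kappa$ is the value at $\mu=0$ of $(1-\beta_1)\sum_s\beta_1^{t-s}\mathbb E[y_s^2/\|y\|_*]>0$.

(ii) For $i\ge1$,

$$\bar u_{i,k}=\chi^i\alpha_{i,k}^{1/2}\bar u_{0,k}+\big(\text{a term that is odd in }(\zeta_1,\dots,\zeta_i)\big).\tag{7}$$

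Coordinates $j$ and $k$ are exchangeable, so

$$N_{kj}=\mathbb E\Big[\bar u_{0,k}\bar u_{0,j}\Big(1+2\sum_{i\ge1}\chi^i\alpha_{i,k}^{1/2}\Big)\Big].$$

Both $N_{kj}$ and $\Psi_{kj}$ depend only on $\rho_{kj}$. They are odd by symmetry and continuous by bounded convergence. Subtracting gives

$$\phi(1)-2\psi(1)=\mathbb E\Big[\bar u_{0,k}^2\Big(1+2\sum_{i\ge1}\chi^i\alpha_{i,k}^{3/2}\Big)\Big]>0.$$

Now condition on all absolute values in coordinates $j$ and $k$. The product $\zeta_{s,j}\zeta_{s',k}$ has mean zero if $s\ne s'$, and a mean with the sign of $\rho_{kj}$ if $s=s'$. Hence $y\psi(y)\ge0$.

(iii) Write $\mathbb E_t$ for conditioning on the past up to time $t$. By (7),

$$\tilde u_t=\sum_{i\ge0}(\mathbb E_t-\mathbb E_{t-1})\bar u_{t+i}$$

is a bounded martingale difference, and the partial sums of $\bar u_t-\tilde u_t$ are bounded. Therefore $N=\mathbb E\tilde u_0\tilde u_0^\top$. Gaussian integration by parts gives $\mathbb E\tilde u_0\zeta_0^\top=\kappa\rho$. So $N-\kappa^2\rho$ is the covariance of $\tilde u_0-\kappa\zeta_0$, and is positive semidefinite.

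Given the past before time $0$, we have $\tilde u_{0,k}=h_k(\zeta_{0,k})$ for bounded continuous functions $h_k$ of mean zero. If $\nu=0$, then $\sum_kl_kh_k(y_k)=0$ for all $y\in l^\perp$. Relabel so that $l_1,l_2,l_3\ne0$, and set the other $y_k$ to zero. After rescaling the functions and their arguments,

$$\tilde h_1(y)+\tilde h_2(y')+\tilde h_3(-y-y')=\text{const}\qquad(y,y'\in\mathbb R).$$

Continuous solutions of this Pexider equation are affine. Being bounded and of mean zero, $h_1$ must vanish. This contradicts $N_{11}\ge\kappa^2$.

Finally, $\mathbb E\bar u_0\zeta_0^\top$ is a positive multiple of $\rho$, which has rank at least two. So $\bar u_0$ is not almost surely parallel to $\theta$, and $\Omega>0$. ∎

**Proof of Proposition 2.** As $\beta_2\to1$, both $\bar v_{0,k}$ and $\alpha_{i,k}$ tend to $1$ in probability. The inverse moments of $\bar v_{0,k}$ stay bounded, since it exceeds a constant times an average of $\lfloor1/(1-\beta_2)\rfloor$ squared Gaussians. Thus $\bar u_0$ converges in every $L^q$ to $\bar m_0\sim\mathcal N(0,\frac{1-\beta_1}{1+\beta_1}\rho)$.

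The formulas above now give $N\to\rho$ and $\Psi\to0$. Since $\rho l=0$ and $S^\top\rho S=H^2$, we get $\nu\to0$, $P\to H$ and $\Lambda\to\operatorname{tr}(HQ)=\Lambda_\infty$. The remaining claims follow from Theorem 1 and $\Gamma(\frac{d-1}2)/\Gamma(\frac d2)\sim\sqrt{2/d}$ as $d\to\infty$. ∎

## C Radial Drift

Since $u_t$ is bounded, we have $\delta R_t\le K$ and $\|w_t-w_{t-1}\|\le K$ after a deterministic time, where $R_t=\|w_t\|_A$. In this appendix and in Appendix E we consider only such times. In particular,

$$\angle(w_{t-1},w_t)\le K/R_t.\tag{8}$$

For $w\ne0$ let $R=\|w\|_A$ and $r=\min_\pm\|\hat w\mp\theta\|$. Define

$$s_k(w)=\Sigma_{kk}(w)^{1/2},\qquad\sigma_k=\frac{\varsigma s_k(w)}R,\qquad\mu_k=\frac{\partial_kL}{\sigma_k},\qquad b_k=f(\mu_k),$$

with $\mu_k=0$ where $\sigma_k=0$. Thus $g_k(w,z)/\sigma_k\sim\mathcal N(\mu_k,1)$, and $b(w)$ is the mean update for frozen weights. We have $b(-w)=b(w)$, $|\mu_k|\le Kr$ and $\|\nabla L\|\asymp r/R$. By Lemma 4(i),

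$$\langle\nabla L,b\rangle=\sum_k\sigma_k\mu_kf(\mu_k)\ge cr^2/R.\tag{9}$$

Away from the coordinate axes, define the operator

$$\mathcal AG=\tfrac12\operatorname{tr}(N\nabla^2G)-\sum_{j,k}\Psi_{kj}\,\partial_kG\,\partial_j\log\sigma_k.$$

### C.1 A Corrected Norm

**Lemma 5.** *There is a smooth, positive, even function $V$ on $\mathbb R^C\setminus\{0\}$, homogeneous of degree one, such that*

$$V(\theta)=1,\qquad\nabla V(\theta)=l,\qquad\mathcal AV(\theta)=\Lambda/2,\qquad|\langle\nabla V,b\rangle|\le Kr^3.$$

*Proof.* Take $w$ near $\theta$ with $\langle l,w\rangle=1$. Put $\tilde w=w-\theta$ and $\xi=S^\top w=S^\top\tilde w$, so that $\|\xi\|\asymp r$. Differentiating $\Sigma_{kk}(w)$ gives

$$\frac{s_k}{s_k(w)}=1+\frac{a_k}{s_k}\langle e_k,\xi\rangle+O(r^2),\qquad\partial_j\log\sigma_k(\theta)=-a_j-\frac{a_ks_j\rho_{jk}}{s_k}.\tag{10}$$

From $\Sigma(w)w=0$ we obtain

$$\mu_k=\frac{(\Sigma(w)\tilde w)_k}{\varsigma s_k(w)},\qquad\theta^\top\Sigma(w)\tilde w=-\tilde w^\top\Sigma(w)\tilde w=-\|\xi\|^2+O(r^3).$$

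Together with $b_k=\kappa\mu_k+O(r^3)$, these give

$$S^\top b=\frac\kappa\varsigma H\xi+O(r^2),\qquad\langle l,b\rangle=-\frac\kappa\varsigma\,\xi^\top Q\xi+O(r^3).\tag{11}$$

Let $W$ solve $WH+HW=2Q$. In a narrow cone around $\theta$, set

$$V(w)=\langle l,w\rangle+\frac{w^\top SWS^\top w}{2\langle l,w\rangle}.$$

By (11), the quadratic terms of $\langle\nabla V,b\rangle$ cancel. Also $\nabla^2V(\theta)=SWS^\top$, and

$$\operatorname{tr}(NSWS^\top)=\tfrac12\operatorname{tr}((HP+PH)W)=\operatorname{tr}(PQ).$$

With (10) this gives $\mathcal AV(\theta)=\Lambda/2$. Shrink the cone and extend $V$ to a smooth, positive, even, homogeneous function. The bound $Kr^3$ holds near $-\theta$ by symmetry. Away from both rays it holds because $\nabla V$ and $b$ are bounded. ∎

### C.2 The Update After a Lag

In the next lemma, $O(\cdot)$ for a random quantity means a bound in every conditional $L^q$ norm. A quantity is *negligible* if it is smaller than every power of $1/R$.

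**Lemma 6.** *Fix $p>0$ and condition on the past up to time $t$. Write $w=w_t$. Suppose that $R$ is large, $\|v_t\|_1\le R^p$, and $n\asymp R^{1/10}$ is even.*

*(i) We have $\mathbb E_tu_{t+n,k}=b_k(w)+O\big(n/(Rs_k(w))\big)$.*

*(ii) If $r\le R^{-2/5}$, there is a copy of the reference update with $u_{t+s}=\bar u_s+O(r+n/R)$ for $n/2\le s\le n$.*

*(iii) Let $G$ be smooth, with $\|\nabla^iG(y)\|\le K\|y\|^{p-i}$ for $i\le3$ and with $\nabla G$ parallel to $l$ on $\mathbb R\theta$. If $r\le R^{-2/5}$, then*

$$\mathbb E_t[G(w_{t+n})-G(w_{t+n-1})]=-\langle\nabla G(w),b(w)+\delta w\rangle+\mathcal AG(w)+O(\mathcal ER^{p-2}),$$

*where $\mathcal E=n(r+n/R+\delta R)$.*

*Proof.* Shift time so that $t=0$, and let $\Delta_s=w_s-w=O(n)$. For comparison histories, use the actual $z_s$ when $s\ge1$ and fresh independent Gaussians when $s\le0$.

(i) Compare the actual history of coordinate $k$ with the frozen history $g_k(w,z_s)$. For $1\le s\le n$ their entries differ by $O(n/R^2)$. Viewed from any time between $n/2$ and $n$, the entries with $s\le0$ have norm at most $\beta_2^{n/4}O(R^{p/2})$, which is negligible. The frozen history is $\sigma_k(w)$ times an i.i.d. $\mathcal N(\mu_k,1)$ sequence. Now apply (6).

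(ii) Near the two rays, $g_k(w,z)=\sigma_k(w)(\mu_k(w)+\langle\mathbf n_k(w),z\rangle)$. Here $\mathbf n_k$ is a smooth unit vector field that is even and scale-invariant. Build $\bar u$ from $\zeta_{s,k}=\langle\mathbf n_k(\theta),z_s\rangle$. The frozen entries divided by $\sigma_k(w)$ differ from these by $O(r)$, so (6) gives the claim. Summing, for $n/2<s\le n$,

$$\Delta_{s-1}=\Delta_{n/2}-\sum_{n/2<i<s}\bar u_i+O(\mathcal E).\tag{12}$$

(iii) We first compute $\mathbb Eu_{n,k}$ to order $1/R$. Let $y_s=\mu_k(w)+\langle\mathbf n_k(w_{s-1}),z_s\rangle$ for $1\le s\le n$, and $y_s=\mu_k(w)+\zeta_{s,k}$ for $s\le0$. The unit vectors are predictable, so the $y_s$ are exactly i.i.d. $\mathcal N(\mu_k(w),1)$. Hence $\mathbb E\Phi(y)=b_k(w)$. For $s\ge1$,

$$\frac{g_{s,k}}{\sigma_k(w)}-y_s=\big\langle\zeta_{s,k}\nabla\log\sigma_k+\nabla\mu_k,\ \Delta_{s-1}\big\rangle+O(\mathcal E/R).$$

The gradients on the right are evaluated at $w$ and are $O(1/R)$. Expand $\Phi$ around $y$, and use (6) to replace $D\Phi(y)$ by $D\Phi(\zeta_{\cdot,k})$. With $J_s=\partial\bar u_{n,k}/\partial\zeta_{s,k}$, equation (12) gives

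$$\mathbb Eu_{n,k}=b_k+\sum_{n/2<s\le n}\mathbb E\Big[J_s\Big\langle\zeta_{s,k}\nabla\log\sigma_k+\nabla\mu_k,\ \Delta_{n/2}-\sum_{n/2<i<s}\bar u_i\Big\rangle\Big]+O(\mathcal E/R).$$

We evaluate the four products, each up to a negligible error.

- The product of $\nabla\log\sigma_k$ with $\Delta_{n/2}$ contributes zero. Indeed, $\sum_{s\le n}\zeta_{s,k}J_s=0$ by scale-invariance of $\Phi$, and the terms with $s\le n/2$ are negligible.
- The product of $\nabla\mu_k$ with $\Delta_{n/2}$ contributes $\kappa\langle\nabla\mu_k,\mathbb E\Delta_{n/2}\rangle$. Indeed, $\sum_sJ_s$ has mean $\kappa$ and changes negligibly when the $z_s$ with $s\le n/2$ are resampled.
- The product of $\nabla\mu_k$ with $\bar u_i$ contributes zero, since $J_s$ is even and $\bar u_i$ is odd under $z\mapsto-z$.
- For the last product, $\sum_{i<s\le n}\zeta_{s,k}J_s$ is the derivative of $\bar u_{n,k}$ under dilation of the inputs after time $i$. Put $\alpha=\beta_2^{n-i}\bar v_{i,k}/\bar v_{n,k}$. By (7), this derivative is $-\chi^{n-i}\alpha^{1/2}(1-\alpha)\bar u_{i,k}$ plus a term that is odd in those inputs. The contribution is therefore $\sum_j\Psi_{kj}\partial_j\log\sigma_k$.

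By (11) and symmetry, $\sum_kl_k\nabla\mu_k=0$ on both rays. The hypothesis on $G$ then gives $\sum_k\partial_kG\,\nabla\mu_k=O(rR^{p-2})$ at $w$. So the second item is absorbed in the error:

$$\langle\nabla G,\mathbb Eu_n\rangle=\langle\nabla G,b\rangle+\sum_{j,k}\Psi_{kj}\,\partial_kG\,\partial_j\log\sigma_k+O(\mathcal ER^{p-2}).$$

Finally, Taylor expansion at $w$ gives

$$G(w_n)-G(w_{n-1})=-\langle\nabla G,u_n+\delta w\rangle-\Delta_{n-1}^\top\nabla^2G\,u_n+\tfrac12u_n^\top\nabla^2G\,u_n+O(\mathcal ER^{p-2}).$$

Insert (ii) and (12) into the two Hessian terms. By resampling, $\mathbb E[\Delta_{n/2}\bar u_n^\top]$ is negligible. Their total mean is thus $\frac12\operatorname{tr}(N\nabla^2G)+O(\mathcal ER^{p-2})$. ∎

### C.3 A Global Drift Inequality

Let $D_p=\nu(d+p-2)/2$. Lemma 5 gives $\mathcal A(V^p)(\theta)=pD_p$. Call time $t$ *misaligned* if $\|\hat w_t-\theta\|>R_t^{-2/5}$, and let $I_t$ be the indicator of this event.

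**Lemma 7.** *For each $p>0$, each $\varepsilon\in(0,1)$ and each sign $\pm$, there is an adapted process $X_t$ with*

$$\mathbb E_t[X_{t+1}-X_t]\le\pm p\big(D_pR_t^{p-2}-\delta R_t^p\big)+\varepsilon\big(R_t^{p-2}+\delta R_t^p\big)-I_tR_t^{p-2}+KR_t^{-2}.\tag{13}$$

*Moreover, $X_t=F(w_t)+\|v_t\|_1+O(1+R_t^{p-1/2})$, with a deterministic error bound. Here $F$ is smooth, homogeneous of degree $p$ and independent of $\delta$, with $F(\theta)=\pm1$ and $F\ge(\pm1-\frac12)R^p$.*

*Proof.* **The test function.** Let

$$F=V^ph(L),\qquad h(y)=\pm1+\varepsilon_1\frac{e^{Jy}-1}J,$$

where we choose $\varepsilon_1$ small and then $J$ large. We have $|h|\le1+h'/J$. Since $L\ge cr^2$, we also have $h'(L)\ge c\varepsilon_1\sqrt J\,r$. Hence

$$\sup_w\ r\,|h(L)|/h'(L)\to0\qquad(J\to\infty).\tag{14}$$

By (9) and Lemma 5, this gives $\langle\nabla F,b\rangle\ge0$ for large $J$.

Near $\theta$ the ratio $V/R$ is close to $1$. Away from $\theta$, $h(L)\to\infty$ uniformly as $J\to\infty$. So for large $J$,

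$$F\ge\Big(\pm1-\frac\varepsilon{2p+2}\Big)R^p,\qquad\text{and hence}\qquad-p\delta F\le\Big(\mp p+\frac\varepsilon2\Big)\delta R^p.\tag{15}$$

On both rays $\nabla L=0$. Also $\nabla^2L(\theta)=\Sigma=-\nabla^2L(-\theta)$, and $\operatorname{tr}(N\Sigma)>0$ by Lemma 4(iii). Therefore

$$\mathcal AF(\theta)=\pm pD_p+\tfrac12\varepsilon_1\operatorname{tr}(N\Sigma),\qquad\mathcal AF(-\theta)=h(2)\mathcal A(V^p)(-\theta)-\tfrac12h'(2)\operatorname{tr}(N\Sigma).$$

Choose $\varepsilon_1$ so that the first is at most $\pm pD_p+\varepsilon/2$. Choose $J$ so that the second is at most $-p|D_p|-1$.

**The process.** Take a smooth $\varphi\ge0$ supported in $[1/2,2]$, with $\sum_{j\ge0}\varphi(y/2^j)=1$ for $y\ge1$. Let $F_j=\varphi(V/2^j)F$ and $n_j=2\lceil2^{j/10}\rceil$. Define

$$X_t=\|v_t\|_1+\sum_{j\ge0}\mathbb E_tF_j(w_{t+n_j-1}).$$

Steps are bounded, so only boundedly many $j$ contribute. For large $R=R_t$, all of them have $2^j\asymp R$. This gives the stated approximation of $X_t$. Further,

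$$\mathbb E_t[X_{t+1}-X_t]\le-(1-\beta_2)\|v_t\|_1+KR^{-2}+Y,\qquad Y=\sum_j\mathbb E_t[F_j(w_{t+n_j})-F_j(w_{t+n_j-1})].$$

For bounded $R$, inequality (13) follows by enlarging $K$. For large $R$ there are three cases.

*Case 1: $\|v_t\|_1>R^p$.* Both $Y$ and the first three terms on the right of (13) are $O(R^{p-1})$. The term $-(1-\beta_2)\|v_t\|_1$ dominates them.

*Case 2: $\|v_t\|_1\le R^p$ and $r\le R^{-2/5}$.* Each $F_j$ satisfies the hypotheses of Lemma 6(iii). Sum over $j$ and use $\langle\nabla F,b\rangle\ge0$ to get

$$Y\le-p\delta F(w_t)+\mathcal AF(w_t)+o(R^{p-2}+\delta R^p).$$

Now (13) follows from (15), the homogeneity of $\mathcal AF$, and its values at $\theta$ and $-\theta$.

*Case 3: $\|v_t\|_1\le R^p$ and $r>R^{-2/5}$.* For each relevant lag $n$, Lemma 6(i) gives

$$\langle\nabla L,\mathbb E_tu_{t+n}\rangle\ge cr^2/R-Kn/R^2,\qquad|\langle\nabla V,\mathbb E_tu_{t+n}\rangle|\le Kr^3+Kn/R.$$

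The first bound holds even near the axes, because $|\partial_kL|\le Ks_k(w)/R$. The second follows from Lemma 5 near the rays and from boundedness elsewhere. Expanding each $F_j$ to first order,

$$Y\le-p\delta F-R^{p-1}\big(c\,h'(L)r^2-K|h(L)|r^3\big)+O(R^{p-2+1/10}),$$

where $c$ and $K$ do not depend on $J$. By (14), a large $J$ gives $Y\le-p\delta F-c'R^{p-2+1/5}$ for large $R$. With (15), this implies (13). ∎

## D Dynamics at Small Norms

Fix a limit point $\eta_r$ and a free ultrafilter along which the averages defining it converge to it. Write $\overline{\mathbb E}$ for the limit of $T^{-1}\sum_{t\le T}\mathbb E$ along this ultrafilter, and define $\overline{\mathbb P}$ likewise. These averages are invariant under fixed time shifts of sequences bounded in $L^1$. Assume $\delta\ge0$ is small, and put

$$M_p=\overline{\mathbb E}R^{p-2},\qquad\mathcal K_B=\{1/B\le R\le B,\ \|v\|_1\le B\},\qquad c_1=\frac{1-\beta_1}{\sqrt{1-\beta_2}}.$$

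**Lemma 8.** *Almost surely $w_t\ne0$ for all $t$, and $\sup_t\mathbb ER_t^{-2}<\infty$. Moreover, $M_0\le K\overline{\mathbb E}\min(1,R^{-2})$. For $0<p\le2$ and all large $B$, with $K$ independent of $B$,*

$$M_0\le K\overline{\mathbb P}(\mathcal K_B)+KB^{-p}M_p.\tag{16}$$

*Proof.* Put $\vartheta=1-\delta$. Since $g_t\perp w_{t-1}$,

$$\langle w_{t-1},m_t\rangle=\beta_1\langle w_{t-1},m_{t-1}\rangle,\qquad\langle w_t,m_t\rangle=\vartheta\langle w_{t-1},m_t\rangle-\langle u_t,m_t\rangle.$$

By induction, both quantities are nonpositive. Let $Y_t=\|v_t\|_1^{1/2}\sum_k\sqrt{v_{t,k}}\,w_{t,k}^2$. Expand the squares, drop the nonnegative cross term, and use $v_t\ge\beta_2v_{t-1}$:

$$\|v_t\|_1\|w_t\|^2\ge Y_t\ge\vartheta^2\beta_2Y_{t-1}+\|m_t\|^2.$$

Write $\mathcal S_t(y)=\sum_{s\le t}y^{t-s}\|g_s\|^2$. Unroll the recursion and apply the weighted triangle inequality to $(1-\beta_1)g_s=m_s-\beta_1m_{s-1}$. As $\beta_1^2\le\vartheta^2\beta_2$, this yields

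$$\|w_t\|^2\ge\frac{c_1^2}4\,\frac{\mathcal S_t(\vartheta^2\beta_2)}{\mathcal S_t(\beta_2)}>0.$$

Let $\beta'=(1+\beta_2)/2\ge\beta_2/\vartheta^2$. Cauchy–Schwarz gives $\mathcal S_t(\beta_2)^2\le\mathcal S_t(\vartheta^2\beta_2)\mathcal S_t(\beta')$. Hence

$$R_t^{-2}\le K\big(1+\mathcal S_{t-1}(\beta')^{1/2}/\|g_t\|\big).$$

The conditional law of $R_{t-1}g_t$ is a uniformly nondegenerate Gaussian on a space of dimension $C-1\ge2$. So $\mathbb E_{t-1}\|g_t\|^{-1}\le KR_{t-1}$. Also, $R_t\le1$ implies $R_{t-1}\le K_1$ for a constant $K_1$. With $\pi_t=\mathbb P(R_{t-1}\le K_1)$, we obtain

$$\mathbb E[R_t^{-2};R_t\le1]\le K\pi_t+K\Big(\pi_t\sum_{1\le s<t}\beta'^{\,t-1-s}\,\mathbb ER_{s-1}^{-2}\Big)^{1/2}.$$

By induction, $\mathbb ER_t^{-2}$ is bounded. Put $M'=\overline{\mathbb E}\min(1,R^{-2})$. Averaging gives $M_0\le KM'+K\sqrt{M'M_0}$, and so $M_0\le KM'$.

Finally,

$$\min(1,R^{-2})\le\mathbf 1_{\mathcal K_B}+B^{-2}R^{-2}+\|v\|_1/B+B^{-p}R^{p-2}.$$

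Since $\overline{\mathbb E}\|v\|_1\le KM_0$, the two middle terms can be absorbed for large $B$. This proves (16). ∎

**Lemma 9.** *There is a constant $K_0$ with the following property. For all $B$ and all large $R_1$, there are $n_0$ and $c>0$ such that, for small $\delta$ and from every reachable state in $\mathcal K_B$, both of the following happen within $n_0$ steps with probability at least $c$:*

- *some step turns the weights by an angle of at least $c$;*
- *the state enters $\mathcal O=\{\|w-R_1\theta\|<K_0,\ \|v\|_1<1\}$.*

*Proof.* As $|g_j|\to\infty$ with bounded previous moments, $u_j\to c_1\operatorname{sign}g_j$. Let $w_k$ be a coordinate of largest magnitude. Then $(g_j)_{j\ne k}$ is a nondegenerate Gaussian whose parameters lie in a compact set. With probability at least $c$, all these $g_j$ are large, bounded, and satisfy $g_jw_j\le0$. The next state then lies in a fixed compact set $\mathcal K'$, on which at least two coordinates have $|w_j|\ge c_1/2$ and $v_j\ge1$.

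For each state in $\mathcal K'$, we construct a finite gradient sequence that succeeds at $\delta=0$. It keeps $w\ne0$ and makes all $v_j$ positive from its first step on. Near such a sequence, the trajectory is continuous in the noise, the initial state and $\delta$. Compactness then gives uniform $n_0$ and $c$.

Every $g\perp w$ is produced by some noise vector. When $v_j>0$, the map $g_j\mapsto u_j$ takes each value at most twice. A generic first gradient therefore makes all $v_j$ positive and keeps $w$ off the axes. After a generic second gradient, no coordinate of $w$ lies in $c_1\mathbb Z$.

Call a sign vector $\mathbf s$ *admissible* if the numbers $\mathbf s_jw_j$ do not all have the same sign. In that case some $g\perp w$ has signs $-\mathbf s$. Large multiples of it move $w$ arbitrarily close to $w+c_1\mathbf s$. Such a move turns $w$ by a nonzero angle and keeps its coordinates outside $c_1\mathbb Z$.

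Let $y=R_1\theta-w$. Take $\mathbf s=\operatorname{sign}y$, and flip the entry with the smallest $|y_j|$ if this is needed for admissibility. Since $C\ge3$, we have $\langle\mathbf s,y\rangle\ge\|y\|/3$. Each move thus lowers $\|y\|^2$ by a fixed amount while $\|y\|\ge3Cc_1$. Make at least one move, and continue until $\|y\|<3Cc_1$.

Then use zero gradients. The update shrinks by the factor $\chi$ at each step, so $w$ moves by at most a constant while $v\to0$. The state therefore enters $\mathcal O$. ∎

## E Proof of Theorem 1

For $\delta>0$, the process $X_t$ of Lemma 7 is integrable and bounded below. Averaging (13) for both signs gives

$$p\,|D_pM_p-\delta M_{p+2}|+\overline{\mathbb E}[IR^{p-2}]\le\varepsilon(M_p+\delta M_{p+2})+K_\varepsilon M_0.\tag{17}$$

**Lemma 10.** *If $0<p\le2$ and $D_p<0$, then $\eta_r\ge c\delta^{1-p/2}$ for small $\delta$. For $p=2$, the bound $\eta_r\ge c$ also holds at $\delta=0$.*

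*Proof.* By (17), $M_p+\delta M_{p+2}\le KM_0$. This uses only the $+$ sign in (13). That process is bounded below at $\delta=0$ as well, so the bound holds there too. For every $R>0$ we have $R^{p-2}+\delta R^p\ge\delta^{1-p/2}$. Taking $B$ large in (16), we get

$$\overline{\mathbb P}(\mathcal K_B)\ge cM_0\ge c\delta^{1-p/2}.$$

By Lemma 9, $n_0\eta_r\ge c\,\overline{\mathbb P}(\mathcal K_B)$. ∎

**Lemma 11.** *If $0<p<2$ and $D_p>0$, then $M_0+M_p\le K\delta^{1-p/2}$ for small $\delta>0$.*

*Proof.* Lemma 8 gives $M_0\le K$ and $M_0\le KM_p$. Inequality (17) with exponent $2$ gives $\delta\overline{\mathbb E}R^2\le K$. By Jensen's inequality, $\delta M_{p+2}\le K\delta^{1-p/2}$. Combining (17) with (16) for a large fixed $B$,

$$M_p\le K\delta^{1-p/2}+K\overline{\mathbb P}(\mathcal K_B).$$

It remains to bound the frequency of visits to $\mathcal K_B$.

**Excursions are long on average.** Take $X$ from Lemma 7 with exponent $p$, sign $-$, and $\varepsilon<pD_p/2$. It is a supermartingale while $R_0\le R\le R_2$. Here $R_0>B$ is a large constant, and $R_2=c_2\delta^{-1/2}$ for a small constant $c_2$. We always have $X\ge-K(1+R^p)$. Fix $R_1$ so large that $R>R_0$ and $X\le-R_1^p/2$ on $\mathcal O$, while $X\ge-R_1^p/4$ whenever $R<R_0$.

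Start in $\mathcal O$, count time from there, and let $T$ be the exit time from $[R_0,R_2]$, capped at $\lceil1/\delta\rceil$. Optional stopping gives

$$-R_1^p/2\ge-R_1^p/4-KR_2^p\,\mathbb P(R_T\ge R_0).$$

So $\mathbb P(R_T\ge R_0)\ge c\delta^{p/2}$. On this event, either $T\ge1/\delta$ or $R_T>R_2$. Hence $\mathbb E[T+R_T^2]\ge c\delta^{p/2-1}$.

The process of Lemma 7 with exponent $2$ and sign $+$ has drift at most $K$ before $T$. This gives $\mathbb ER_T^2\le K+K\mathbb ET$. For small $\delta$ we conclude that $\mathbb ET\ge c\delta^{p/2-1}$.

**Counting visits.** Begin a cycle at a visit to $\mathcal K_B$. Wait at most $n_0$ steps for the state to enter $\mathcal O$. If it does, continue to the end of the excursion above. The next cycle begins at the first visit to $\mathcal K_B$ at or after the end of this one.

Each cycle contains at most $n_0$ visits, and its length is at most $n_0+\lceil1/\delta\rceil$. By Lemma 9, its conditional expected length is at least $c\delta^{p/2-1}$. The expected number of cycles begun by time $t$ is therefore at most $K\delta^{1-p/2}(t+n_0+\lceil1/\delta\rceil)$. Hence $\overline{\mathbb P}(\mathcal K_B)\le K\delta^{1-p/2}$. ∎

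**Part (c).** Here $D_2<0$, and Lemma 10 applies with $p=2$.

**Part (b).** Letting $p\uparrow2-d$ in Lemma 10 gives the lower bound. For $d=0$, the upper bound is $\eta_r\le\pi$. For $0<d\le1$, take $p\in(2-d,2)$, so that $p>1$. By (8) and Lemma 11,

$$\eta_r\le KM_1\le K(M_0+M_p)\le K\delta^{1-p/2}.$$

Now let $p\downarrow2-d$.

**Part (a).** Since $d>1$, some $p\in(0,1)$ has $D_p>0$. Lemma 11 gives $M_0\to0$ and

$$\overline{\mathbb E}(\sqrt\delta R)^{-(2-p)}\le K,\qquad\text{where }2-p>1.\tag{18}$$

Let $y_k=\overline{\mathbb E}(\delta R^2)^k$. Apply (17) with exponent $2k$ and multiply by $\delta^{k-1}$. As $\varepsilon$ is arbitrary, induction on $k$ gives

$$y_k\to\prod_{i=1}^kD_{2i}=\nu^k\prod_{i=1}^k\Big(\frac d2+i-1\Big).$$

For each $\delta>0$ the norm is bounded, so $\overline{\mathbb E}$ defines a probability law for $R$. The Gamma law is determined by its moments. Thus $\delta R^2/\nu$ converges to it in law. The case $k=1$ also gives $\overline{\mathbb E}I\to0$. In addition, $\overline{\mathbb P}(\|v\|_1>1)\le KM_0\to0$.

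Fix $\varepsilon>0$. Let $\mathcal G_t$ be the event that $I_t=0$, $\|v_t\|_1\le1$ and $\varepsilon\le\sqrt\delta R_t\le1/\varepsilon$. Take $n=2\lceil\delta^{-1/20}\rceil$. On $\mathcal G_t$, Lemma 6(ii) gives

$$\mathbb E_t\angle(w_{t+n-1},w_{t+n})=\frac{\Omega+o(1)}{R_t}.$$

By (8), (18) and Hölder's inequality, the complement of $\mathcal G_t$ contributes at most $K\sqrt\delta\;\overline{\mathbb P}(\mathcal G^c)^{(1-p)/(2-p)}$ to the average of either side. Let $\delta\to0$ and then $\varepsilon\to0$. For a Gamma variable $Y$ of shape $d/2$,

$$\frac{\eta_r}{\sqrt\delta}\to\Omega\,\mathbb E(\nu Y)^{-1/2}=\frac\Omega{\sqrt\nu}\,\frac{\Gamma(\frac{d-1}2)}{\Gamma(\frac d2)}.\qquad∎$$

## F Proof of Theorem 3

**A Target with $d<0$:** In (5), the kernel of $S^\top$ is $\mathbb R\theta$ and $\langle a,\theta\rangle=1$. So $A\succ0$, $A\theta=a$, $\|\theta\|_A=1$ and $\Sigma=SS^\top$. The quantities $N,\Psi,P,l,Z,\nu$ do not depend on $\tau$. By (3), $\Lambda$ is affine in $\tau$.

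Let $\epsilon\to0$. Then

$$s\to(1,1,0),\qquad Z\to2,\qquad l\to(\tfrac12,\tfrac12,0),\qquad\rho_{12}\to-1,\qquad\rho_{13}=\rho_{23}\to0.$$

By symmetry in the first two inputs,

$$H=\operatorname{diag}\Big(\frac2{s_1},\ \frac{2\epsilon^2}{s_1}+2\epsilon\Big),\qquad S^\top NS=\operatorname{diag}\big(2\phi(1)-2\phi(\rho_{12}),\ O(\epsilon^2)\big).$$

Hence $P\to\operatorname{diag}(2\phi(1),0)$. By Lemma 4(ii), the three terms of $\Lambda$ in (3) tend to $(1-2\tau)\phi(1)$, $0$ and $4\tau\psi(1)$. Thus

$$\Lambda\to\phi(1)-2\tau\big(\phi(1)-2\psi(1)\big).$$

The slope is negative by Lemma 4(ii). Fix $\epsilon$ so small that the slope of $\Lambda$ itself is negative.

If $C>3$, append uncorrelated unit-variance inputs with $\theta_k=a_k=0$. Since $\phi(0)=\psi(0)=0$, this adds $(C-3)\phi(1)/Z$ to $\Lambda$ and leaves the slope and $\nu$ unchanged. A large $\tau$ now gives $d<0$. Fix the resulting $A$.

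**Targets near an Axis:** This step works for any $A\succ0$. Let $\theta\propto(1,x,x,0,\dots,0)$ and let $x\downarrow0$. The matrix $\Sigma$ has constant rank, so we can choose $S$ continuously for $x\in[0,1]$. At $x=0$ its first row vanishes and its other rows form an invertible matrix. Consequently $s_1\to0$, $Z\to0$, all $s_k\theta_k\to0$, and $q\to(1,0,\dots,0)$. Also, $H$ stays uniformly positive definite and $P$ stays bounded.

By Lemma 4(iii), $S^\top NS\succeq\kappa^2H^2$. Therefore

$$P=2\int_0^\infty e^{-tH}S^\top NS\,e^{-tH}\,\mathrm dt\succeq\kappa^2H\succeq cI.$$

Using $\rho_{j1}\Psi_{1j}\ge0$ in (3), we obtain

$$Z\Lambda\ge\operatorname{tr}P-e_1^\top Pe_1-o(1)\ge(C-2)c-o(1).$$

So $\Lambda\to+\infty$.

The identity $S^\top\theta=0$ and the invertibility of the remaining rows give $|\theta_k|\le Ks_1$ for $k\ge2$. Since $Z\ge s_1\theta_1^2$, both $l$ and $\nu$ stay bounded. Hence $d\to\infty$. The coefficient of $\sqrt{\eta\lambda}$ in (4) is then asymptotic to $\Omega\sqrt{2/(\Lambda+\nu)}$. As $\Omega$ is bounded, this tends to zero. The coefficient is positive and continuous in $x$, which proves the last claim of the theorem.

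**The Intermediate Targets:** Return to the fixed $A$. By Lemma 4, the quantities $d,\nu,\Omega$ are continuous in $x\in(0,1]$, with $\nu,\Omega>0$. We have $d<0$ at $x=1$, which gives (c). Since $d\to\infty$ as $x\downarrow0$, some $x$ has $d=2\gamma$, which gives (b).

Let $x_1$ be the smallest $x$ with $d=1$. On $(0,x_1)$ the coefficient in (4) is continuous. It tends to $0$ at the left endpoint. It tends to $\infty$ at the right endpoint, because $\Gamma(\frac{d-1}2)\to\infty$ as $d\downarrow1$. It therefore takes every positive value, which gives (a). ∎
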